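# How Smooth Can a Gaussian-Equivalent Kernel Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning curves of kernel ridge regression (KRR) are often computed by replacing the eigenfunctions with independent Gaussians. We ask how smooth a kernel in fixed dimension $d$ can be if this replacement is asymptotically exact for every ridge, including zero. Eigen-decay $k^{-1-a}$ allows Hölder smoothness up to $ad/2$. We prove three results: 1) no kernel that attains this limit is Gaussian equivalent; 2) if $d\ge2$ or $a\le3/2$, every smaller smoothness is attained by a Gaussian-equivalent stationary kernel; 3) on the circle with $a>3/2$, stationary kernels must give up a definite amount of smoothness. We find this amount exactly for kernels whose eigenvalues decrease with frequency. For $a\ge3$, the threshold is $a/3$.

## 1 Introduction

Cheng, Lucchi, Kratsios and Belius [1] develop two themes in their study of KRR. This paper shows that the two constrain each other.

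**Gaussian equivalence.** The first theme is that a kernel and a Gaussian model with the same eigenvalues can share a learning curve. The results of [1] compare rates under strong ridge and indicate that the comparison can fail under weak ridge. The Gaussian model also predicts constants. For $\lambda_k\sim ck^{-1-a}$, its ridgeless variance tends to $a\sigma^2$ [2].

*Q1: Can a smooth kernel in fixed dimension follow the Gaussian curve exactly, down to zero ridge?*

**Smoothness.** The second theme is the link between eigen-decay and the smoothness of the reproducing kernel Hilbert space (RKHS). Matérn kernels are as smooth as their eigenvalues allow. Assigning the same eigenvalues to higher frequencies gives a rougher kernel with the same Gaussian prediction.

*Q2: How much smoothness must a kernel give up to be Gaussian equivalent?*

**Contributions.**

(i) **Rigidity:** maximal smoothness excludes Gaussian equivalence for every kernel (Theorem 1).

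(ii) **Construction:** a slightly sparse set of frequencies gives Gaussian equivalence at all ridges (Theorem 2).

(iii) **A threshold on the circle:** the closest pair of inputs creates a second obstruction, which we locate exactly for frequency-ordered kernels (Theorem 3).

## 2 Setting

### 2.1 Notations

The inputs $x_1,\dots,x_n$ are i.i.d. uniform on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The kernel $K$ is fixed, continuous and positive semi-definite. It has RKHS $\mathcal H$, positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\psi_k$.

For a ridge $\lambda\ge0$, put $\rho=n\lambda$. The regressor is
$$\hat f(x)=\mathbf K_x^\top(\mathbf K+\rho I)^{-1}\mathbf y=\sum_iy_i\ell_i(x),$$
where $\lambda=0$ is understood as a limit. We consider three errors:

- the **variance** $\mathcal V=\sigma^2\sum_i\|\ell_i\|_2^2$, where $\sigma^2>0$ is the noise level;
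- the **bias** $\mathcal B=\|f^*-\sum_if^*(x_i)\ell_i\|_2^2$ of a target $f^*=\sum_k\sqrt{\lambda_k}\theta_k\psi_k$;
- the **Bayes error** $\mathcal E=\int P(x)^2dx$, where $P(x)^2=K(x,x)-\mathbf K_x^\top(\mathbf K+\rho I)^{-1}\mathbf K_x$.

The last is the mean test error for a Gaussian random target with covariance $K$ and noise variance $\rho$.

Let $\mathrm{df}_j=\sum_k\lambda_k^j/(\lambda_k+\kappa)^j$, where $\kappa>0$ solves $n=\rho/\kappa+\mathrm{df}_1$. The Gaussian predictions [3–6] are
$$\mathcal V_G=\frac{\sigma^2\,\mathrm{df}_2}{n-\mathrm{df}_2},\qquad \mathcal B_G=\frac{n}{n-\mathrm{df}_2}\sum_k\frac{\kappa^2\lambda_k|\theta_k|^2}{(\lambda_k+\kappa)^2},\qquad \mathcal E_G=\kappa\,\mathrm{df}_1 .$$

The symbols $\lesssim$ and $\asymp$ hide constants, and $\lessapprox$ also hides powers of $\log n$. "With high probability" (w.h.p.) means with probability tending to one.

### 2.2 Assumptions and settings

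**Assumption (PE).** Throughout, $\lambda_k\asymp k^{-1-a}$ for some $a>0$.

**Definition (Gaussian equivalence).** The kernel is *Gaussian equivalent* if $\mathcal V/\mathcal V_G\to1$ and $\mathcal E/\mathcal E_G\to1$ in probability for every deterministic sequence $\lambda(n)\in[0,1]$.

This is stronger than the equality of rates studied in [1].

**Definition (Smoothness).** The kernel is *$h$-smooth* if the unit ball of $\mathcal H$ is bounded in the Hölder–Zygmund space $C^h=B^h_{\infty,\infty}$.

Piecewise polynomial interpolation then gives $\sum_{k>m}\lambda_k\lesssim m^{-2h/d}$, so $h\le ad/2$.

**Stationary and ordered kernels.** If $K$ is stationary, we take $\psi_k(x)=e^{2\pi i\omega_k\cdot x}$ with distinct $\omega_k\in\mathbb Z^d$. By the Littlewood–Paley description of $C^h$, such a kernel is $h$-smooth exactly when
$$\sum_{|\omega_k|\ge N}\lambda_k\lesssim N^{-2h}.\tag{1}$$
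We call a stationary kernel *ordered* if $|\omega_1|\le|\omega_2|\le\cdots$.

## 3 Main result

### 3.1 Overview

Define
$$h_*=\begin{cases}ad/2,& d\ge2\ \text{ or }\ a\le3/2,\\[2pt] \dfrac{2a+5+\sqrt{(2a-3)^2+16}}{16},& d=1,\ 3/2<a<3,\\[6pt] a/3,& d=1,\ a\ge3.\end{cases}$$

| Regime | Class of kernels | Equivalence possible | Equivalence impossible |
|---|---|---|---|
| $d\ge2$ or $a\le3/2$ | all | $h<ad/2$ | $h\ge ad/2$ |
| $d=1$, $a>3/2$ | ordered | $h<h_*$ | $h>h_*$ |
| $d=1$, $a>3/2$ | stationary | $h<h_*$ | $h>\max\{\frac{2a+3}8,\frac{2a}5\}$ |

*Table 1: Existence of $h$-smooth Gaussian-equivalent kernels under (PE).*

**Theorem 1 (Rigidity).** No $ad/2$-smooth kernel is Gaussian equivalent. The convergence $\mathcal E/\mathcal E_G\to1$ already fails for some ridge $\lambda\asymp n^{-1-a}$.

**Theorem 2 (Construction).** Let $0<h<h_*$. There are frequencies $\zeta_j\in\mathbb Z^d$ with $|\zeta_j|\asymp j^{a/(2h)}$ such that
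$$K(x,y)=1+2\sum_{j\ge1}j^{-1-a}\cos\big(2\pi\zeta_j\cdot(x-y)\big)\tag{2}$$
is ordered, $h$-smooth and Gaussian equivalent. In particular, its ridgeless variance tends to $a\sigma^2$.

For this kernel, $\mathcal B/\mathcal B_G\to1$ in probability for every ridge sequence in $[0,1]$ and every fixed target with $|\theta_k|\asymp k^{-r}$, where $1/2<r<1+a/2$.

These are the targets with source coefficient $1<s<2$ in [1]. For the circle, put
$$\beta(h)=\Big(2-\frac a{2h}\Big)\big(4\min\{h,1\}-2\big)-1 .$$
This function is increasing for $h>\max\{1/2,a/4\}$. When $a>3/2$, it vanishes at $h_*$.

**Theorem 3 (The circle).** Let $d=1$, $a>3/2$ and $\lambda=0$. Let $K$ be stationary and $h$-smooth.

1. If $K$ is ordered and $h>h_*$, then w.h.p. $\mathcal V\ge\sigma^2n^{\beta(h)-o(1)}$ along a subsequence.
2. If $h>\max\{(2a+3)/8,\,2a/5\}$, then w.h.p. $\mathcal V\ge\sigma^2n^c$ for some $c>0$.

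### 3.2 Detailed discussion

**Weak ridge.** The kernels (2) satisfy the generic feature assumption (GF) of [1]. For that class, [1, 7] bound the ridgeless variance by $\tilde O(\sigma^2n^{2a})$. Theorem 2 gives the exact limit for these kernels, and they can have any prescribed finite smoothness once $a$ is large.

*Q1:* **Yes, in every dimension and for every polynomial eigen-decay.**

**Two obstructions.** At maximal smoothness, each observation noticeably reduces the uncertainty on a region of volume about $1/n$. This changes the constant in the learning curve.

On the circle, the closest inputs are only about $n^{-2}$ apart, and interpolating their labels can change the rate. Theorem 3 therefore excludes Gaussian equivalence even in the weaker sense of [1].

*Q2:* **Some smoothness must always be lost. Any positive loss suffices if $d\ge2$ or $a\le3/2$. An ordered kernel on the circle with $a\ge3$ must lose a third of it.**

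## 4 Proof sketch

1. Along a curve $\rho\propto\sqrt n$, the derivative of $\mathbb E\log\det(I+\mathbf K/\rho)$ is the mean of a strictly concave function of $P^2/\rho$. Gaussian equivalence forces equality in Jensen's inequality, so $P$ is nearly constant. Maximal smoothness rules this out.
2. For Theorem 2, we choose one random frequency from each block of a partition of the lattice. Few frequency differences coincide, which gives the Gaussian formulas down to ridges slightly below $n^{-1-a}$.
3. On the sample, the resulting kernel dominates a Sobolev kernel. Explicit interpolants then control close inputs and allow us to remove the ridge.
4. For Theorem 3, we bound from below the contribution of the closest pair alone.

## 5 Related work

1. The Gaussian formulas come from the theory of learning curves [3, 4]. Rigorous versions [5, 6] assume independence or concentration of the features.
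2. Cheng et al. [1] and Barzilai and Shamir [7] give rates for dependent features. Li et al. [8] obtain exact curves in fixed dimension for ridges polynomially larger than $n^{-1-a}$. The main content of our results lies at and below that scale.
3. The closest precedent for the dichotomy concerns random Vandermonde matrices. Consecutive frequencies do not give the Marchenko–Pastur law [9], whereas Tucci and Whiting [10] show that the frequencies $2^k$ do. Such limits do not control the inverse matrices needed for interpolation.
4. Appendix D uses the quadratic-form method of Bai and Zhou [11]. Lemma C.2 follows the leverage-score analysis of random Fourier features and exponential sums [12, 13]. The formula for $F_G$ in Appendix B is the familiar Gaussian mutual-information formula [14].

## 6 Conclusion

In dimension at least two, Gaussian equivalence is compatible with smoothness $h$ exactly when $h<ad/2$. On the circle, stationary kernels face an additional obstruction exactly when $a>3/2$.

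**Future potential work.** For $d=1$ and $a>3/2$, we have not settled the endpoint $h=h_*$, or the exact threshold for unordered or non-stationary kernels.

---

# Appendix

Appendix A collects identities, and Appendix B proves Theorem 1. Appendices C–E prove Theorem 2, and Appendix F proves Theorem 3. Appendix G states the external results. We set $\sigma=1$.

## A More notations

Identify $f=\sum_kf_k\psi_k$ with its coefficient vector. Put $\Sigma=\mathrm{diag}(\lambda_k)$, $z(x)=(\overline{\psi_k(x)})_k$ and $z_i=z(x_i)$, so that $f(x)=z(x)^*f$. Define
$$Q(f)=\|f\|_{\mathcal H}^2+\rho^{-1}\sum_i|f(x_i)|^2,\qquad A=\Big(\Sigma^{-1}+\rho^{-1}\sum_iz_iz_i^*\Big)^{-1}.$$
We apply $A$ to sequences $v$ with $v^*\Sigma v<\infty$. Then
$$v^*Av=\sup_{Q(f)\le1}|v^*f|^2,\qquad P(x)^2=z(x)^*Az(x),\qquad\|f\|_2^2\le\|A\|\,Q(f).\tag{3}$$
At $\rho=0$, $Av$ is the $\mathcal H$-orthogonal projection of $\Sigma v$ onto the functions that vanish on the sample.

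The subscript $-i$ means that $x_i$ is removed while $\rho$ is kept fixed. With $q_i=\rho+z_i^*A_{-i}z_i$, the Sherman–Morrison formula gives
$$A=A_{-i}-\frac{A_{-i}z_iz_i^*A_{-i}}{q_i},\qquad \ell_i=\frac{A_{-i}z_i}{q_i},\qquad \frac1{q_i}=[(\mathbf K+\rho I)^{-1}]_{ii}.\tag{4}$$
We also have
$$I=A\Sigma^{-1}+\sum_i\ell_iz_i^*,\qquad\mathcal E=\operatorname{tr}A,\qquad\partial_\rho\mathcal E=\mathcal V,\qquad\mathcal B=\|A\Sigma^{-1/2}\theta\|^2 .\tag{5}$$
Since $\mathcal V=\int\mathbf K_x^\top(\mathbf K+\rho I)^{-2}\mathbf K_x\,dx$ decreases in $\rho$, the function $\mathcal E$ is concave in $\rho$.

For $\lambda\in[0,2]$, put
$$\kappa_0=\lambda+n^{-1-a},\qquad D=\lceil\kappa_0^{-1/(1+a)}\rceil\le n,\qquad\Gamma=\mathrm{diag}(\min\{\lambda_k,\kappa_0\}).$$
Summing under (PE) gives
$$\kappa\asymp\kappa_0,\qquad\mathrm{df}_2\asymp\mathrm{df}_1-\mathrm{df}_2\asymp D,\qquad n-\mathrm{df}_2\asymp n,\qquad \mathcal E_G\asymp\operatorname{tr}\Gamma\asymp\kappa_0D.\tag{6}$$
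Implicit differentiation gives $\partial_\lambda\kappa=n/(n-\mathrm{df}_2)$ and $\partial_\rho\mathcal E_G=\mathcal V_G$. Thus changing $\lambda$ by $\eta\kappa_0$, for small $\eta$, changes each Gaussian prediction by a factor $1+O(\eta)$.

**Lemma A.1.** Let $K$ be stationary. With probability at least $1-e^{-c\log^2n}$, we have $A\preceq L\Gamma$ for all $\lambda\in[0,2]$, where $L=C\log^{2+2a}n$. The bound remains true after any two inputs are removed.

*Proof.* Put $\lambda'=(\log^2n/n)^{1+a}$. The vectors $(\Sigma+\lambda')^{-1/2}\Sigma^{1/2}z_i$ have constant squared norm of order $n/\log^2n$. Lemma G.2 and a union bound give, for each subsample in question and every $f\in\mathcal H$,
$$\|f\|_2^2\le\frac4n\sum_i|f(x_i)|^2+4\lambda'\|f\|_{\mathcal H}^2\le4(\lambda+\lambda')Q(f).$$
Hence $f^*\Gamma^{-1}f\le\|f\|^2_{\mathcal H}+\|f\|_2^2/\kappa_0\le LQ(f)$, and (3) applies. ∎

We always have $A\preceq\Sigma\preceq Cn^{1+a}\Gamma$. The exceptional event is therefore negligible in the expectations of Appendix D.

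## B Rigidity

Let $h=ad/2$ and $\vartheta=\min\{h,1/2\}$. In this appendix, the sample is a Poisson process of real intensity $n\ge1$, and $\lambda=\rho/n\in(0,1]$. Let $\xi=P(x)^2/\rho$, where $x$ is an independent uniform point. Put
$$D_\lambda=\lambda^{-1/(1+a)},\qquad u_0=\min\{n,D_\lambda\}^{-1/d}.$$

**Lemma B.1.** For each $x$, there is a random $U\ge1$ with $\mathbb EU^4\le C$ such that $P(x)\le Uu_0^h$ and
$$|f(y)-f(x)|\le Uu_0^h\,(|y-x|/u_0)^\vartheta\qquad\text{whenever }Q(f)\le1,\ |y-x|\le u_0/2 .$$

*Proof.* By Markov's polynomial inequality, there is a constant $J$ with the following property. If a cube is divided into $J^d$ equal subcubes, then every polynomial of degree at most $\lfloor h\rfloor$ is bounded on the cube by twice its maximum modulus on any set meeting all the subcubes.

Consider the cubes centered at $x$ with side $u=2^pu_0\le1$. Call one *full* if each subcube contains at least half its expected number of inputs. Since $nu_0^d\ge1$, this fails with probability at most $Ce^{-c2^{pd}}$.

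If the cube is full and $Q(f)\le1$, each subcube contains an input with $|f(x_i)|^2\lesssim\lambda u^{-d}\le u^{2h}$. Lemma G.3 and the choice of $J$ give $|f|\lesssim u^h$ on the cube.

Let $u$ be the first full side, or $u=1$ if there is none. Take $U=C(u/u_0)^h$ and apply the second part of Lemma G.3 to the cube of side $u_0$. ∎

In particular, $\mathbb E\xi^2\lesssim u_0^{4h}/\rho^2$. This equals $(D_\lambda/n)^2$ when $n\ge D_\lambda$.

**Proof of Theorem 1.** Suppose that $\mathcal E/\mathcal E_G\to1$ for every ridge sequence of order $n^{-1-a}$.

*Step 1: two potentials.* Define
$$F=\mathbb E\log\det(I+\mathbf K/\rho),\qquad F_G=\sum_k\log\Big(1+\frac{\lambda_k}\kappa\Big)+n\log\frac{n\kappa}\rho-n+\frac\rho\kappa .$$
Adding $x$ to the sample multiplies the determinant by $1+\xi$. By (4),
$$\operatorname{tr}\mathbf K(\mathbf K+\rho I)^{-1}=\sum_i\frac{\xi_i}{1+\xi_i},\qquad \xi_i=\frac{P_{-i}(x_i)^2}\rho.$$
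Differentiating the Poisson weights and using Mecke's formula therefore gives
$$\partial_nF=\mathbb E\log(1+\xi),\qquad-\rho\,\partial_\rho F=n\,\mathbb E\frac\xi{1+\xi}.\tag{7}$$

The equation defining $\kappa$ says that it minimizes the expression for $F_G$. Hence $F_G$ satisfies (7) with $\xi$ replaced by the constant $\xi_G=n\kappa/\rho-1=\mathcal E_G/\rho$.

Let $F_\infty=\sum_k\log(1+\lambda_k/\lambda)\lesssim D_\lambda$. Both $F$ and $F_G$ lie in $[0,F_\infty]$. For $F$ the upper bound is Jensen's inequality, and for $F_G$ it follows by substituting $\kappa=\lambda$.

At fixed $\lambda$, the law of large numbers in trace norm gives $F\to F_\infty$ as $n\to\infty$. Along that path,
$$\frac{dF}{dn}=\mathbb E\Big[\log(1+\xi)-\frac\xi{1+\xi}\Big]\le\frac{\mathbb E\xi^2}2.$$
Integrating from $n$ to infinity, we obtain the second of the bounds
$$F-F_G\lesssim D_\lambda,\qquad F_G-F\lesssim D_\lambda^2/n\quad\text{if }n\ge D_\lambda.\tag{8}$$

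*Step 2: equality in Jensen's inequality.* Fix $T>2$ and let $n_0\to\infty$. Follow the curve
$$\rho=n_0^{-a}(n/n_0)^{1/2},\qquad n_0/T\le n\le Tn_0.$$
On it, $D_\lambda=n_0(n/n_0)^{1/(2+2a)}$, and (7) gives
$$\frac d{dn}(F_G-F)=\phi(\xi_G)-\mathbb E\phi(\xi),\qquad \phi(t)=\log(1+t)-\frac t{2(1+t)} .$$
The function $\phi$ is strictly concave on $[0,\infty)$, since $\phi''(t)=-t/(1+t)^3$.

Our hypothesis covers every sequence, so it holds uniformly on the curve. The Poisson sample size is $n(1+o_{\mathbb P}(1))$, which changes $\mathcal E_G$ by a factor $1+o_{\mathbb P}(1)$. Lemma B.1 gives uniform integrability. Thus $\mathbb E\xi=\xi_G+o(1)$ uniformly.

Integrate along the curve and use (8) at its two ends:
$$\int_{n_0/T}^{Tn_0}\big[\phi(\mathbb E\xi)-\mathbb E\phi(\xi)\big]dn\le Cn_0\big(T^{-a/(1+a)}+T^{-1/(2+2a)}\big)+o(n_0).$$
The integrand is nonnegative and $T$ is arbitrary. We can therefore choose $n\in[n_0,2n_0]$ at which it tends to zero. There $\xi_G\asymp1$, and strict concavity yields $\xi-\xi_G\to0$ in probability.

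*Step 3: $P$ is not nearly constant.* At these parameters, $u_0^{2h}\asymp\rho$ and $nu_0^d\asymp1$. Call an input $x_i$ *good* if:

- $\xi_i\le\xi_G+\eta$;
- the variable $U$ at $x_i$, computed without $x_i$, is at most $U_0$;
- no other input lies within $2\eta u_0$.

By Mecke's formula, the expected number of good inputs is eventually at least $n/2$, provided $U_0$ is large and $\eta$ is small.

At a good input, (4) gives
$$\frac{P(x_i)^2}\rho=\frac{\xi_i}{1+\xi_i}\le\frac{\xi_G}{1+\xi_G}+\eta .$$
By (3) and Lemma B.1, $P/\sqrt\rho$ varies by $O(U_0\eta^\vartheta)$ on the ball of radius $\eta u_0$ around $x_i$. For a small fixed $\eta$, we thus have $P^2/\rho\le\xi_G-c$ on this ball.

These balls are disjoint, so $\mathbb P(\xi\le\xi_G-c)\gtrsim\eta^d$. This contradicts Step 2. ∎

## C Construction of the kernel

Fix $h<h_*$ and put
$$\gamma=\frac a{2h}>\frac1d,\qquad c_1=\min\{\gamma d-1,\tfrac14\},\qquad c_0=\frac{c_1}{10}.$$
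List one member of each pair $\pm\omega\ne0$ in order of increasing norm. Cut the list into consecutive blocks $S_j$ of size $\lceil j^{\gamma d-1}\rceil$. Choose the $\zeta_j\in S_j$ independently and uniformly.

Every element of $S_j$ has norm of order $j^\gamma$. Hence (2) is ordered, satisfies (PE), and is $h$-smooth by (1).

**Lemma C.1.** Almost surely,
$$\nu_m:=\max_{\Delta\ne0}\#\{(k,l):k,l\le m,\ \omega_k-\omega_l=\Delta\}\lesssim m^{1-c_1}.$$

*Proof.* Count the representations of $\Delta$ among $0,\pm\zeta_1,\dots,\pm\zeta_m$, and let $p_\omega$ be the probability that $\omega$ occurs in this list. At most one representation has the form $\omega-(-\omega)$. The expected count is therefore at most
$$1+\sum_\omega p_\omega p_{\omega+\Delta}\le1+\sum_\omega p_\omega^2\lesssim\sum_{j\le m}|S_j|^{-1}\lesssim m^{1-c_1}.$$
Changing one $\zeta_j$ changes the count by at most four. By McDiarmid's inequality, a deviation of $m^{3/4}$ has probability at most $e^{-c\sqrt m}$. Only polynomially many $\Delta$ can occur, so Borel–Cantelli finishes the proof. ∎

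In the rest of this appendix and in Appendix E, put
$$m=n\lceil\log n\rceil^2,\qquad N=m^\gamma,\qquad w(\omega)=(N+|\omega|)^{-d-2h},\qquad\|g\|_w^2=\sum_{\omega\in\mathbb Z^d}\frac{|\hat g(\omega)|^2}{w(\omega)} .$$
Note that $n^a\le N^{2h}\lessapprox n^a$.

**Lemma C.2.** For almost every choice of frequencies, the following holds w.h.p. over the inputs. Every $g$ with $\|g\|_w<\infty$ agrees on the sample with some $\tilde g\in\mathcal H$ satisfying
$$\|\tilde g\|_{\mathcal H}^2+n^{1+a}\|\tilde g\|_2^2\lesssim\|g\|_w^2 .\tag{9}$$

*Proof.* Fix distinct inputs. Put $e_\omega=(e^{2\pi i\omega\cdot x_l})_{l\le n}$ and $\mathbf W=\sum_\omega w(\omega)e_\omega e_\omega^*$.

The functions $\omega\mapsto e_\omega^*c$, for $c\in\mathbb C^n$, form a translation-invariant space of dimension at most $n$. On a lattice cube $S$, the orthogonal projection onto this space has trace at most $n$. Some $\omega_0\in S$ therefore satisfies
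$$|e_{\omega_0}^*c|^2\le \frac n{|S|}\sum_{\omega'\in S}|e_{\omega'}^*c|^2\qquad\text{for every }c.$$
Given $\omega$, take $S$ of side $\lceil N+|\omega|\rceil$ and translate it so that $\omega_0=\omega$. Then $w\gtrsim w(\omega)$ on $S$, so
$$w(\omega)e_\omega e_\omega^*\preceq Cn(N+|\omega|)^{-d}\,\mathbf W .$$

Define independent matrices
$$Y_0=w(0)e_0e_0^*,\qquad Y_j=|S_j|w(\zeta_j)\sum_\pm e_{\pm\zeta_j}e_{\pm\zeta_j}^*.$$
Their means sum to $\mathbf W$, and $Y_j\preceq C(n/m)\mathbf W$. Lemma G.1, applied to a long enough partial sum, gives $\sum_jY_j\succeq\mathbf W/4$ except with probability $ne^{-c\log^2n}$. This bound is summable in $n$. By Fubini's theorem, for almost all frequencies the inequality holds w.h.p. over the inputs.

Finally, $w(0)\le m^{-1-a}$ and $|S_j|w(\zeta_j)\lesssim(m+j)^{-1-a}$. The kernel with eigenvalues $\min\{\lambda_k,n^{-1-a}\}$ therefore has kernel matrix $\mathbf K^\circ\succeq c\mathbf W$. Its minimum-norm interpolant of $\mathbf g=(g(x_i))_i$ has squared norm
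$$\mathbf g^*(\mathbf K^\circ)^{-1}\mathbf g\lesssim\mathbf g^*\mathbf W^{-1}\mathbf g\le\|g\|_w^2.$$
This implies (9). ∎

From now on, fix frequencies that satisfy both lemmata.

## D Positive ridge

Let $\lambda_*=n^{-1-a-c_0}$ and $\lambda\in[\lambda_*/2,2]$. Put $\Lambda=\kappa_0/\lambda\lesssim n^{c_0}$ and $G=(\Sigma^{-1}+\kappa^{-1})^{-1}$.

**Lemma D.1.** For every deterministic $v$,
$$\|v^*Av-v^*Gv\|_{L^2(\mathbb P)}\lessapprox n^{-3c_0}\,v^*\Gamma v .$$
The same bound holds uniformly for $0\le\tau\le1/\kappa_0$ for the matrices $A^\tau,G^\tau$ obtained by replacing $\Sigma$ with $(\Sigma^{-1}+\tau)^{-1}$.

*Proof.* The modified spectrum lies between $\Gamma/2$ and $\Sigma$, and $A^\tau\preceq A$. Thus (6) and Lemma A.1 apply for every $\tau$, and we omit $\tau$ from the notation.

*Step 1: a fresh input.* Let $z=z(x)$ with $x$ uniform. If $M$ is supported on the first $k$ coordinates, Parseval's identity and Cauchy–Schwarz give
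$$\operatorname{Var}(z^*Mz)=\sum_{\Delta\neq0}\Big|\sum_{\omega_l-\omega_{l'}=\Delta}M_{ll'}\Big|^2\le\nu_k\|M\|_F^2.\tag{10}$$
Split the coordinates into $I_0=[1,D]$ and $I_p=(2^{p-1}D,2^pD]$. On $I_p$, the entries of $\Gamma$ are at most $g_p=C\kappa_02^{-p(1+a)}$.

Suppose $0\preceq M\preceq L\Gamma$. For $p'\le p$, the $(p,p')$ block of $M$ has rank at most $2^{p'}D$ and norm at most $L\sqrt{g_pg_{p'}}$. Apply (10) to each block and sum the standard deviations:
$$\|z^*Mz-\operatorname{tr}M\|_{L^2}\lessapprox\kappa_0D^{1-c_1/2}.\tag{11}$$

Next, $\|(Mv)_{I_p}\|^2\le Lg_p\,v^*Mv$. Apply (10) to the rank-one matrix formed from $(Mv)_{I_p}$, and sum the resulting $L^4$ norms:
$$\mathbb E|z^*Mv|^4\lessapprox D^{1-c_1}\kappa_0^2\,(v^*\Gamma v)^2.\tag{12}$$

*Step 2: concentration.* The Efron–Stein inequality, (4) and (12) give
$$\operatorname{Var}(v^*Av)\le n\rho^{-2}\,\mathbb E|z_1^*A_{-1}v|^4\lessapprox\Lambda^2n^{-c_1}(v^*\Gamma v)^2.\tag{13}$$
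The same holds for $A_{-1}$. Summing standard deviations over the coordinate vectors also controls the trace.

Put $\bar q=\mathbb Eq_1$. Since $\Sigma-A_{-1}$ has rank less than $n$, we have $\bar q\ge\rho+\sum_{k\ge n}\lambda_k\gtrsim n\kappa_0$. Hence (11) and (13) give
$$\|q_1-\bar q\|_{L^2}\lessapprox\Lambda n^{-c_1/2}\,\bar q .$$

*Step 3: the mean.* By translation invariance, $\mathbb EA$ is diagonal. The first identity in (5) gives
$$1=\frac{\mathbb EA_{kk}}{\lambda_k}+n\,\mathbb E\frac{(A_{-1}z_1)_k\overline{(z_1)_k}}{q_1}.$$
We have $\mathbb E|(A_{-1}z_1)_k|^2\lessapprox\kappa_0\Gamma_{kk}$ and $q_1\ge\rho$. Replacing $q_1$ by $\bar q$ therefore costs $\lessapprox\Lambda^2n^{-c_1/2}$. Replacing $A$ by $A_{-1}$ in the first term costs $\lessapprox\Lambda/n$.

With $\tilde\kappa=\bar q/n$, we obtain, uniformly in $k$,
$$\mathbb E(A_{-1})_{kk}=(1+O(\varepsilon))\,(\lambda_k^{-1}+\tilde\kappa^{-1})^{-1},\qquad\varepsilon\lessapprox n^{-3c_0}.$$
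The same formula holds for $\mathbb EA_{kk}$. Summing over $k$ gives
$$\frac\rho{\tilde\kappa}+\sum_k\frac{\lambda_k}{\lambda_k+\tilde\kappa}=n(1+O(\varepsilon)).$$
The left side decreases in $\tilde\kappa$. By (6), its derivative with respect to $\log\tilde\kappa$ is at most $-cn$ on $[\kappa/2,2\kappa]$. Thus $\tilde\kappa=\kappa(1+O(\varepsilon))$. Together with (13), this proves the lemma. ∎

**Proposition D.2.** The three equivalences of Theorem 2 hold for $\lambda\in[\lambda_*,1]$.

*Proof.* Summing Lemma D.1 over the coordinates gives $\mathcal E=\mathcal E_G(1+O_{\mathbb P}(n^{-2c_0}))$.

By concavity, $\mathcal V$ lies between the difference quotients of $\mathcal E$ from $\rho$ to $(1\pm\eta)\rho$. Relative to $\mathcal V_G\asymp D/n$, these quotients have error $O(\eta)+O_{\mathbb P}(\Lambda n^{-2c_0}/\eta)$. Letting $\eta\to0$ slowly proves the claim for the variance.

For the bias, take $v=\Sigma^{-1/2}\theta$ and $\tau=n^{-c_0}/\kappa_0$. Since $r>1/2$,
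$$\kappa_0\,v^*\Gamma v\asymp v^*\Gamma^2v\asymp\mathcal B_G.$$
We have $(A-A^\tau)/\tau=A^2(I+\tau A)^{-1}$, and $\tau\|A\|\to0$ in probability. Differentiating the equation for $\kappa$ gives
$$-\partial_\tau G^\tau=\frac n{n-\mathrm{df}_2^\tau}(G^\tau)^2.$$
By (6), the diagonal entries on the right change by a uniform factor $1+o(1)$ between $0$ and $\tau$. Lemma D.1 now gives
$$(1+o_{\mathbb P}(1))\,\mathcal B=\frac{v^*(G-G^\tau)v}\tau+o_{\mathbb P}(\mathcal B_G)=(1+o_{\mathbb P}(1))\,\mathcal B_G .\qquad∎$$

## E Vanishing ridge

### E.1 Geometry of the sample

Join two inputs if their distance is at most $2/N$, and call the connected components *clusters*. An input is *isolated* if it is alone in its cluster, and *crowded* otherwise. Let $\Omega$ be the event on which Lemmata A.1 and C.2 apply and:

- all distances are at least $\delta_0=n^{-2/d}/\log n$;
- at most $n^{1-c_0}$ inputs are crowded;
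- every cluster has at most $J$ points, for a large constant $J$.

Since $n/N^d\le n^{-c_1}$, first-moment bounds give $\mathbb P(\Omega)\to1$. The event $\Omega$ is invariant under translations. We work on it throughout.

A smooth bump of height one and radius $u\lesssim1/N$ has $\|\cdot\|_w^2\lesssim u^{-2h}$. Since $y^*\mathbf K^{-1}y$ is the least squared $\mathcal H$-norm of an interpolant of $y$, (9) gives three bounds.

**(a)** If $y$ is supported on the isolated inputs, then $y^*\mathbf K^{-1}y\lesssim N^{2h}\|y\|^2$.

To see this, use disjoint bumps of radius $1/N$, and bound $\|\cdot\|_w$ by a scaled Sobolev norm of integer order. By interlacing, $\mathbf K^{-1}$ then has at most $n^{1-c_0}$ eigenvalues above $CN^{2h}$.

**(b)** For every $i$,
$$(\mathbf K^{-1})_{ii}\lesssim N^{2h}\prod_{j\ne i}\max\{1,(N|x_i-x_j|)^{-2}\}.$$
Here we multiply one bump by at most $J$ affine functions, each equal to one at $x_i$ and zero at a neighbor.

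**(c)** If $x_i$ is crowded and $x_j$ is its nearest neighbor, then $(\mathbf K^{-1})_{ii}\lesssim|x_i-x_j|^{-2h}$. Here we use one bump of radius $|x_i-x_j|$.

### E.2 Crowded inputs

**Lemma E.1.** At $\lambda=0$, $\sum_{i\text{ crowded}}\|\ell_i\|_2^2\to0$ in probability.

*Proof.* By (4) and Lemma A.1,
$$\|\ell_i\|_2^2\le\|A_{-i}\|(\mathbf K^{-1})_{ii}\lessapprox n^{-1}N^{-2h}(\mathbf K^{-1})_{ii}.\tag{14}$$
In each case below, we show that the expectation of the sum on $\Omega$ tends to zero.

*Case 1: $d\ge2$, or $d=1$ and $\gamma>3/2$.* Put $b(t)=4(N|t|)^{-2}\mathbf 1\{\delta_0\le|t|\le2/N\}$. By (b) and (14), the sum is
$$\lessapprox\frac1n\sum_i\Big[\prod_{j\ne i}\big(1+b(x_i-x_j)\big)-1\Big].$$
The right side has mean at most $e^{n\int b}-1$. For $d\ge2$, we have $n\int b\lessapprox n^{1-\gamma d}$. For $d=1$, we have $n\int b\lessapprox n^{3-2\gamma}$. Both exponents are negative.

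*Case 2: $d=1$ and $h\le1/2$.* By (c) and (14), the expectation is
$$\lessapprox nN^{-2h}\int_{\delta_0\le t\le2/N}t^{-2h}dt\lessapprox n^{1-\gamma}.$$

*Case 3: $d=1$, $\gamma\le3/2$ and $h>1/2$.* Here $h<h_*$ implies $\beta(h)<0$, and hence $h<1$. We need a sharper estimate than (14).

Let $x_j$ be the nearest neighbor of a crowded input $x_i$. Put $t=|x_i-x_j|$ and $v=z_i-z_j$, so that $|v_k|\lesssim tk^\gamma$. Since $A_{-i}z_j=0$, (4) and (c) give
$$\|\ell_i\|_2^2\lesssim t^{-4h}\|A_{-i}v\|^2 .\tag{15}$$
Put $H=n^{-1}t^2N^{2-4h}$. The first $m$ coordinates contribute
$$\|A_{-i}v_{\le m}\|^2\lesssim\|A_{-i}\|^2\,mN^2t^2\lessapprox H.$$

For the remaining coordinates, let $g=\Sigma v_{>m}$ and
$$\mathcal D=N^{2h}\sum_{l\ne i}|g(x_l)|^2+\sum_{\substack{l,l'\ne i\\0<|x_l-x_{l'}|\le2/N}}\frac{|g(x_l)-g(x_{l'})|^2}{|x_l-x_{l'}|^{2h}} .$$
We claim that the values $(g(x_l))_{l\ne i}$ have an interpolant with $\|\cdot\|_w^2\lesssim\mathcal D$.

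On each cluster of the reduced sample, start from the first value and add a smooth step across each gap. Multiply by a cutoff that equals one on the cluster's hull and vanishes at distance $1/(2N)$ from it. A cut-off unit step of width $u$ is a telescoping sum of bumps at the dyadic scales between $u$ and $1/N$. Its squared norm is therefore $O(u^{-2h})$. Each cluster needs at most $J$ terms.

The supports for different clusters are $1/N$-separated. Their squared norms add in the equivalent norm
$$N^{1+2h}\|f\|_2^2+N^{2h-1}\|f'\|_2^2+\iint_{|x-y|<1/N}\frac{|f'(x)-f'(y)|^2}{|x-y|^{2h}}\,dx\,dy .$$
This proves the claim.

Let $\tilde g$ be the function obtained from this interpolant by (9). Let $\Pi$ be the $\mathcal H$-orthogonal projection onto the functions vanishing on the reduced sample. Then
$$A_{-i}v_{>m}=\Pi g=g-\tilde g+\Pi\tilde g.$$
By (3) and (9),
$$\|A_{-i}v_{>m}\|^2\lessapprox\|g\|_2^2+n^{-1}N^{-2h}\mathcal D.\tag{16}$$

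Using $a=2h\gamma$ and $1/2<h<1$, we sum over $k>m$ to obtain
$$\begin{aligned}
\|g\|_2^2&\lesssim t^2\sum\lambda_k^2k^{2\gamma}\lesssim H,\\
|g(x_j)|&\lesssim t\sum\lambda_kk^\gamma\lesssim tN^{1-2h},\\
|g(x_j+u)-g(x_j)|&\lesssim t\sum\lambda_kk^\gamma\min\{1,k^\gamma|u|\}\lesssim t|u|^{2h-1},\\
\int_{|u|\le2/N}\frac{\|g(\cdot+u)-g\|_2^2}{|u|^{2h}}\,du&\lesssim t^2\sum\lambda_k^2k^{\gamma(1+2h)}\lesssim n^{-1}t^2N^{1-2h}.
\end{aligned}$$

The function $g$ depends only on $x_i$ and $x_j$. Drop the event $\Omega$ and the nearest-neighbor condition from the right side of (16), and average over the other inputs. Treating the terms that involve $x_j$ separately, the four bounds give
$$\mathbb E[\mathcal D\mid x_i,x_j]\lesssim t^2N^{2-2h}+nt^2N^{1-2h}\lesssim t^2N^{2-2h}.$$
Thus the right side of (16) has conditional mean $O(H)$.

Summing (15) over all pairs, the required expectation is
$$\lessapprox nN^{2-4h}\int_{\delta_0}^{2/N}t^{2-4h}dt\lessapprox n^{1-\gamma}+n^{\beta(h)} .$$
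Both exponents are negative. ∎

### E.3 Proof of Theorem 2

By Proposition D.2, it remains to treat $\lambda\le\lambda_*$. On this range, each Gaussian prediction is constant up to a factor $1+o(1)$. We mark quantities at the ridges $0$ and $\lambda_*$ by $(0)$ and $(*)$, and put $\rho_*=n^{-a-c_0}$.

*Variance.* The function $\ell_i^{(*)}$ minimizes
$$\|f\|^2_{\mathcal H}+\rho_*^{-1}\sum_l|f(x_l)-\delta_{il}|^2.$$
Comparing the values of this objective at $\ell_i^{(0)}$ and $\ell_i^{(*)}$ gives
$$Q^{(*)}\big(\ell_i^{(0)}-\ell_i^{(*)}\big)=\big[\mathbf K^{-1}-(\mathbf K+\rho_*I)^{-1}\big]_{ii}.$$

Split the matrix on the right according to whether the eigenvalue of $\mathbf K^{-1}$ exceeds $CN^{2h}$. By (a), the first part has rank at most $n^{1-c_0}$, and its compression to the isolated inputs has norm $O(N^{2h})$. The second part has norm $O(\rho_*N^{4h})$. Therefore (3) gives
$$\sum_{i\text{ isolated}}\big\|\ell_i^{(0)}-\ell_i^{(*)}\big\|_2^2\lessapprox n^{-1-a}\big(n^{1-c_0}N^{2h}+n\rho_*N^{4h}\big)\lessapprox n^{-c_0}.$$
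Together with Lemma E.1 and monotonicity, this shows
$$\mathcal V^{(*)}\le\mathcal V\le\mathcal V^{(0)}\le\mathcal V^{(*)}+o_{\mathbb P}(1).$$
Since $\mathcal V_G\asymp1$, the claim follows.

*Bayes error.* We have $0\le\mathcal E^{(*)}-\mathcal E\le\rho_*\mathcal V^{(0)}=o_{\mathbb P}(n^{-a})$, while $\mathcal E_G\asymp n^{-a}$.

*Bias.* Put $v=\Sigma^{-1/2}\theta$ and $M=A^{(*)}-A^{(0)}$. Monotonicity of $A$ in the ridge gives
$$\|(A^{(*)}-A)v\|^2\le\|A^{(*)}\|\,v^*Mv.$$
By translation invariance, $\mathbb E[\mathbf 1_\Omega M]$ is diagonal. Write its entries as $\lambda_kb_k$. Lemma A.1 and (a) give
$$b_k\lessapprox(k/n)^{1+a},\qquad\sum_kb_k=\mathbb E\big[\mathbf 1_\Omega\operatorname{tr}\rho_*(\mathbf K+\rho_*I)^{-1}\big]\lessapprox n^{1-c_0}.$$
Use the first bound for $k\le n^{1-c_0/(4r)}$ and the second for larger $k$. Since $2r<2+a$, we obtain
$$\mathbb E[\mathbf 1_\Omega\, v^*Mv]=\sum_k|\theta_k|^2b_k\lesssim n^{1-2r-c}$$
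for some $c>0$. Hence $\|(A^{(*)}-A)v\|^2=o_{\mathbb P}(n^{-a-2r})$, while $\mathcal B_G\asymp n^{-a-2r}$.

Finally, the eigenvalues of (2) satisfy $\lambda_k\sim ck^{-1-a}$. At $\lambda=0$, this gives $\mathrm{df}_2/n\to a/(1+a)$, so $\mathcal V_G\to a$. ∎

## F Lower bound on the circle

**Lemma F.1.** Let $d=1$ and $\lambda=0$. Let $K$ be stationary and $h$-smooth, with $\gamma=a/(2h)<2$. Suppose that at least half of the first $m=n\lceil\log n\rceil^5$ frequencies have modulus at least $N_1\ge1$. Then w.h.p.
$$\mathcal V\gtrapprox n^{\beta(h)}(N_1/n^\gamma)^2 .$$

*Proof.* Let $x_i,x_j$ be the closest pair. W.h.p. its distance $t$ lies between $n^{-2}/\log n$ and $n^{-2}\log n$. We bound the denominator and numerator in $\ell_i=A_{-i}z_i/q_i$.

*Denominator.* Since $A_{-i}z_j=0$, Lemma A.1 gives
$$q_i\lessapprox\sum_k\Gamma_{kk}\min\{1,|\omega_k|t\}^2.$$
For $|\omega_k|\le n^\gamma$, use $\operatorname{tr}\Gamma\asymp n^{-a}$. For larger frequencies, use (1) on dyadic ranges. This yields
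$$q_i\lessapprox n^{-a}(n^\gamma t)^{2\min\{h,1\}}.\tag{17}$$

*Numerator.* By (1), at most $m/4$ of the first $m$ frequencies exceed $Cm^\gamma$ in modulus. By the pigeonhole principle, there is a symmetric set $B$ of $\gtrsim n\log^4n$ frequencies with the following properties. Their eigenvalues are at least $\lambda_m$, and their moduli lie in one range $[N,2N]$ with $N_1\le N\lesssim m^\gamma$. In particular, $Nt\to0$.

Let $z_B$ be the restriction of $z$ to $B$. Since $\omega\mapsto\sin(2\pi\omega t)$ is odd and $B$ is symmetric,
$$\min_{c\in\mathbb C}\|z_B(x_i)-cz_B(x_j)\|^2\gtrsim|B|(Nt)^2.\tag{18}$$
The entries of $z_B(x_i)-z_B(x_j)$ are $O(Nt)$. Hence the plane $E$ spanned by these two vectors has an orthonormal basis with entries $O(|B|^{-1/2})$.

Fix the indices $i,j$, the difference $x_i-x_j$, and all other inputs. Let $\Pi$ project onto the span of the other vectors $z_B(x_l)$. Averaging over $x_j$ gives
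$$\mathbb E\|\Pi|_E\|_F^2\lesssim\frac{\operatorname{tr}\Pi}{|B|}\lesssim\log^{-4}n.$$
The expected number of pairs within distance $n^{-2}\log n$ is $O(\log n)$. Thus w.h.p. all such pairs, including the closest, satisfy $\|\Pi|_E\|\le1/2$.

For suitable coefficients $c_l$, we have $A_{-i}z_i=\Sigma(z_i-\sum_{l\ne i}c_lz_l)$. Restrict this vector to $B$, bound $\Sigma$ below by $\lambda_m$, apply $I-\Pi$, and use (18):
$$\|A_{-i}z_i\|^2\gtrsim\lambda_m^2|B|(Nt)^2\gtrapprox n^{-1-2a}(N_1t)^2 .$$
Dividing by the square of (17) proves the lemma. ∎

**Proof of Theorem 3.** For part 1, let
$$\gamma'=\limsup_{k\to\infty}\frac{\log|\omega_k|}{\log k},\qquad h'=\frac a{2\gamma'}.$$
The frequencies are distinct, so $\gamma'\ge1$. Ordering and (1) give $k^{-a}\lesssim|\omega_k|^{-2h}$, so $h'\ge h$ and $\gamma'<3/2$. Conversely, (1) shows that $K$ is $h''$-smooth for every $h''<h'$.

Choose a subsequence on which $|\omega_n|=n^{\gamma'+o(1)}$. Apply Lemma F.1 with smoothness $h''$ and $N_1=|\omega_n|$, and let $h''\uparrow h'$. This gives $\mathcal V\ge n^{\beta(h')-o(1)}$, and $\beta(h')\ge\beta(h)>0$.

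For part 2, fewer than $2n$ integers have modulus below $n$, so we may take $N_1=n$. The exponent in Lemma F.1 is then
$$\beta(h)+2-\frac ah=\begin{cases}8h-3-2a,&h\le1,\\5-2a/h,&h\ge1.\end{cases}$$
It is positive under the stated hypothesis. ∎

## G Technical lemmata

**Lemma G.1 (Matrix Chernoff [15]).** Let $Y_j$ be finitely many independent $n\times n$ matrices with $0\preceq Y_j\preceq RI$ and $\sum_j\mathbb EY_j\succeq\mu I$. Then $\sum_jY_j\succeq\frac\mu2I$ with probability at least $1-ne^{-\mu/(8R)}$.

**Lemma G.2 (Operator Bernstein [16]).** Let $u_i$ be i.i.d. vectors in a separable Hilbert space with $\|u_i\|^2\le R$. Suppose that $S=\mathbb Eu_iu_i^*$ satisfies $1/2\le\|S\|\le1$. Then
$$\mathbb P\Big(\Big\|\frac1n\sum_{i\le n}u_iu_i^*-S\Big\|>\frac12\Big)\le CRe^{-cn/R}.$$

**Lemma G.3 (Local description of $C^h$ [17]).** Let $\|f\|_{C^h}\le1$. On each cube of side $u\le1$, the function $f$ is uniformly within $Cu^h$ of a polynomial of degree at most $\lfloor h\rfloor$. If also $|f|\le Uu^h$ on that cube, with $U\ge1$, then for $x,y$ in the cube,
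$$|f(x)-f(y)|\le CUu^h(|x-y|/u)^{\min\{h,1/2\}} .$$

The second statement is the embedding $C^h\subset C^{\min\{h,1/2\}}$ after rescaling to the unit cube.
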